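# General Equilibrium and the Identification of Own-Sector Effects in Price-Exposure Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commodity price moves every sector that shares a labor market with the commodity, so price-exposure regressions mix the effect of interest with the effects of other sectors. This paper determines when that contamination can be removed. Linear instrumental variables cannot remove it, even if all sectors and prices are observed. In the linearized multi-sector labor model, however, a new instrument built from two consecutive price shocks identifies a convex average of the focal sector's own marginal effect. This holds for any number of sectors, any pattern of price co-movement, and nonlinear, time-varying, heterogeneous potential outcomes. For general economies I find the exact number of periods over which a region's structure must be stable. With a linearized first stage and $d$ equilibrium channels, it is $\lceil d/2\rceil$ for linear outcomes and $\lfloor d/2\rfloor+1$ for unrestricted outcomes. With a nonlinear, time-varying first stage and $S$ sectors, the corresponding numbers are $S$ and infinity. Below these thresholds, no finite set of moments reveals even the sign of an effect that is the same everywhere.

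## 1 Introduction

Many studies estimate the local effects of an activity such as gold mining or coca growing with an instrument of the form

$$Z_{it}=A_i\times p_{qt},$$

where $A_i$ is region $i$'s exposure to commodity $q$ and $p_{qt}$ is its world price. Moreno-Louzada, Figueira and Picchetti (2025), hereafter MFP, embed this design in a multi-sector labor model and find that it does not isolate the activity in question. Other prices move with $p_{qt}$, and a boom in sector $q$ draws workers out of other sectors. Both forces add the effects of those sectors to the estimand.

MFP suggest controlling for the other sectors when they are observed, and otherwise assuming a bound on the contamination. This leaves open whether price variation can recover the *own effect* of sector $q$: the effect of expanding it while the other tradable sectors are held fixed.

The first contribution of this paper is to show that it can, though not by adding controls. In the labor model, two-stage least squares (2SLS) with every sector instrumented can report $-1$ when the own effect is $+1$ in every region. But each region has a compensating price change that expands sector $q$ and leaves the other tradables unchanged. Up to a positive factor, this change is a polynomial in the region's first-stage slopes, so it can be estimated without bias from very few periods. The resulting instrument is

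$$\zeta_{it}=X^{\mathrm{rest}}_{i,t+1}\times\big(z_{1t}z_{2,t+1}-z_{2t}z_{1,t+1}\big).\tag{1}$$

Here $X^{\mathrm{rest}}$ is total employment in the other tradable sectors, $z_1$ is a shock to the focal price, and $z_2$ is a common shock to the other prices. Under a linearized first stage, (1) identifies a convex average of own effects with no functional-form restriction on potential outcomes.

Second, I determine exactly when such an instrument, or any other contamination-free moment, exists. Let $S$ be the number of tradable sectors. Let $d$ be the number of equilibrium channels, meaning the dimension of a known space that contains every region's compensating price change. One labor market gives $d=2$, and $K$ local factor markets give $d\le K+1$. Table 1 reports the number of periods for which a region's structure must remain stable.

**Table 1: The threshold $T^*$**

| | Linear outcomes | Unrestricted outcomes |
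|---|---|---|
| Linearized first stage | $\lceil d/2\rceil$ | $\lfloor d/2\rfloor+1$ |
| Nonlinear, time-varying first stage | $S$ | $\infty$ |

Each finite entry is attained by an explicit estimand whose weights are determinants, or mixed determinants, of supply responses. The law of supply makes these weights positive, so no separate monotonicity assumption is needed.

Below the threshold, any finite set of moments is matched by two economies in which the own effect equals two different constants, chosen at will. If prices lie on a finite grid, the entire distribution of the data can be matched.

Finally, I give design-based standard errors that allow arbitrary dependence across regions and do not require any single region to have a strong first stage.

The analysis relates to work on instrumental variables with several treatments. With one treatment, monotonicity yields a convex average of marginal effects (Angrist, Graddy and Imbens, 2000). With several, linear estimands are contaminated unless responses or effects are restricted (Reardon and Raudenbush, 2013; Kirkeboen, Leuven and Mogstad, 2016; Bhuller and Sigstad, 2024). Positive results use restrictions on discrete choice (Mountjoy, 2022) or on the first-stage unobservable (Gunsilius, 2023). Here the treatments are continuous, and the matrix of first-stage slopes varies across regions in any relation to the effects.

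A second related literature studies random coefficients in short panels. Chamberlain (1992) and Graham and Powell (2012) treat strictly exogenous regressors, and Laage (2020) allows endogeneity through control variables. Two ingredients of my constructions come from elsewhere. Dereziński and Mahoney (2019) use determinant weights to remove inversion bias in distributed computation, and Theorem 1(c) rests on the same algebra. Maes and Malhotra (2024) use Slutsky symmetry to extract information from second moments of demand. To my knowledge, instrument (1), the thresholds, and the impossibility theorem are new.

Section 2 presents the economic model. Section 3 contains the identification results, Section 4 covers estimation and inference, and Section 5 concludes.

### 1.1 Other Sectors in the Applied Literature

Applied work usually handles other sectors by adding their price-exposure terms to the regression. As MFP document, Dube and Vargas (2013) do this for several crops when studying coffee, and Sviatschi (2022) does it for five commodities when studying coca. Such controls hold the other *prices* fixed. They do not hold the other *sectors* fixed, because those sectors still respond to the local wage. Proposition 2 shows that the difference can reverse a sign.

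## 2 Economic Model

**Labor demand and market clearing.** I use MFP's model, which builds on Adão, Kolesár and Morales (2019). There are $S\ge2$ tradable sectors and an internal sector $s=0$. Employment $X_{ist}$ and the wage $w_{it}$ satisfy

$$X_{ist}=\psi_{ist}\exp\{\sigma_s\delta_s(p_{st}-\ln w_{it})\},\qquad \sum_{s=0}^S X_{ist}=v_{it}w_{it}^{\phi_i}.\tag{2}$$

All parameters are positive and $\sigma_s>1$. The term $\psi_{ist}$ collects exposure, capital and productivity. I set $p_{0t}=0$ and $p_{st}=(1-1/\sigma_s)\ln P_{st}$, where $P_{st}$ is the world price. This scaling is taken as known, and is immaterial when the $\sigma_s$ are equal.

Let $X_{it}$ and $p_t$ be the vectors for the tradable sectors, $e_q$ the $q$th unit vector, and $\mathbf 1$ a vector of ones. Dropping the subscripts $i$ and $t$, define

$$\mu_s=\sigma_s\delta_sX_s\quad(s\ge1),\qquad \mu_0=\phi vw^{\phi}+\sigma_0\delta_0X_0,\qquad \bar\mu=\sum_{s=0}^S\mu_s,$$

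and write $\mu=(\mu_1,\dots,\mu_S)'$.

**Proposition 1 (Multi-sector first stage).** *Equilibrium employment is the gradient of a convex function of $p$. Its Jacobian is symmetric and positive definite, with*

$$H=\operatorname{diag}(\mu)-\frac{\mu\mu'}{\bar\mu},\qquad H^{-1}=\operatorname{diag}(\mu)^{-1}+\frac{\mathbf 1\mathbf 1'}{\mu_0}.\tag{3}$$

**Proof:** See Appendix A.

**Compensating price changes.** The price change that adds one worker to sector $q$ and leaves the other tradables unchanged is

$$H^{-1}e_q=e_q/\mu_q+\mathbf 1/\mu_0.$$

All prices rise with the wage, and the focal price rises further. The proportions differ across regions and depend on unobserved elasticities. The vector nevertheless always lies in the plane spanned by $e_q$ and $\mathbf 1$, a version of Hicks's composite commodity property.

*Remark 1 (Several local factors).* Suppose there are $K$ local factors with price vector $r$, and a known $S\times K$ matrix $\Gamma$ of factor intensities. Let demands satisfy $\mathrm dX=\operatorname{diag}(\mu)(\mathrm dp-\Gamma\,\mathrm dr)$, and let factor markets clear according to $\Gamma'\mathrm dX=\Phi\,\mathrm dr$ with $\Phi$ positive definite. Then $H^{-1}=\operatorname{diag}(\mu)^{-1}+\Gamma\Phi^{-1}\Gamma'$. Whatever $\mu$ and $\Phi$ are, $H^{-1}e_q$ lies in the span of $e_q$ and the $K$ columns of $\Gamma$.

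## 3 Potential Outcomes Framework and Causal Interpretation

As in MFP, regional response functions are fixed and expectations are taken over prices. A *window* is a run of $T$ consecutive periods. Parameters without a time subscript are constant within a window, but may change freely between windows.

**Assumption 1 (First stage and potential outcomes).** *The first stage takes one of two forms.*

- *(F1) $X_{it}=H_ip_t+\varepsilon_{it}$, where $H_i$ is symmetric and positive definite, and $H_i^{-1}e_q$ lies in a known subspace $V$ of dimension $d$.*
- *(F2) $X_{it}=\nabla R_{it}(p_t)$, where $R_{it}$ has a positive definite Hessian.*

*The outcome also takes one of two forms.*

- *(O1) $Y_{it}=\beta_i'X_{it}+\eta_{it}$.*
- *(O2) $Y_{it}=y_{it}(X_{it})$, with $y_{it}$ continuously differentiable.*

*As functions of $p_t$, both $X_{it}$ and $Y_{it}$ are regular: they are continuously differentiable and, with their gradients, grow at most exponentially.*

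Form (F1) covers the linearization of (2), with $d=2$. Taking $V=\mathbb R^S$ leaves only symmetry and the law of supply. Form (F2) covers (2) without approximation. MFP work with a linearized first stage and linear outcomes.

The own effect is $\beta_{iqt}=\partial y_{it}(X_{it})/\partial x_q$, which equals $\beta_{iq}$ under (O1). In (2), the wage and internal employment are functions of total tradable employment. Thus (O2) lets the outcome depend on both, and the own effect includes these channels.

**Assumption 2 (Price exogeneity).** *The law of $P=(p_1,\dots,p_T)$ is known and does not depend on the regional response functions. Moreover, $\mathbb E e^{c|P|}<\infty$ for every $c$.*

Treating the law of the shocks as known follows Borusyak and Hull (2023). Under (F1), let the columns of $B$ be a basis of $V$ with $B'e_q=e_1$. Such a basis exists because $e_q'H_i^{-1}e_q>0$. Under (F2), let $B=I$. Write $\mathbb E_{t-1}$ for expectation given past prices.

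**Assumption 3 (Price shocks).** *There are vectors $z_t$ and symmetric matrices $Q_t$, functions of prices through $t$ with polynomial growth, such that:*

*(i) $\mathbb E_{t-1}[z_t\varphi(p_t)]=B'\nabla\varphi$ for every affine $\varphi$, and $\mathbb E_{t-1}[Q_t\varphi(p_t)]=B'\nabla^2\varphi\,B$ for every polynomial $\varphi$ of degree at most two;*

*(ii) $\mathbb E_{t-1}[z_t\varphi(p_t)]=\mathbb E_{t-1}[B'\nabla\varphi(p_t)]$ for every regular $\varphi$.*

Part (ii) is the score identity used for average derivatives (Stoker, 1986). Suppose prices follow a vector autoregression with innovations $u_t\sim N(0,\Sigma)$. Integration by parts gives both (i) and (ii), with

$$z_t=B'\Sigma^{-1}u_t,\qquad Q_t=z_tz_t'-B'\Sigma^{-1}B.$$

Unit roots and any nonsingular $\Sigma$ are allowed. Part (i) also holds for serially independent prices with full support on a product grid with at least three values per price. On such a grid the monomials of degree at most two are linearly independent, so the required linear equations have a solution.

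A *moment* is a Borel function $h(P,W_i)$ of at most polynomial growth, where $W_i=(X_{it},Y_{it})_{t\le T}$. A pair of moments $(h^Y,h^X)$ is *contamination-free* in a model if two conditions hold for every region the model allows: $\mathbb Eh^X>0$, and $\mathbb Eh^Y/\mathbb Eh^X$ is a convex average of that region's own effects. The estimand

$$\frac{\sum_i\mathbb E\,h^Y(P,W_i)}{\sum_i\mathbb E\,h^X(P,W_i)}$$

is then a convex average of own effects across regions.

### 3.1 Linear IV Estimands

**Proposition 2.** *Consider the linearized labor model with (O1). Take two equally large groups of regions with the same technology and baseline employment but different labor supply elasticities. For any $b$ and $b^*$, there are potential outcomes with $\beta_{iq}=b$ for all $i$ that have the following property. At every price, the cross-regional means of $X_{it}$ and $Y_{it}$ equal those of an economy in which every sector has effect $b^*$ in every region.*

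**Proof:** See Appendix B.

The construction can be repeated at each level of exposure. A linear estimator whose instruments and controls are built from prices, exposures and fixed effects then takes the same value in both economies. In particular, 2SLS with all sectors instrumented targets $b^*$, and all its overidentifying restrictions hold.

### 3.2 Contamination-Free Estimands

Under (F1), let $\Delta_i=\det(B'H_iB)$, which is strictly positive.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Under (F1), (O1) and Assumption 3(i), let $T\ge\lceil d/2\rceil$. There is an instrument $\zeta_i$, a known function of prices and region $i$'s employment, such that*

$$\mathbb E[\zeta_iY_{i1}]=\Delta_i\beta_{iq},\qquad \mathbb E[\zeta_iX_{i1}]=\Delta_ie_q.$$

*(b) Under (F1), (O2) and Assumption 3, let $T\ge\lfloor d/2\rfloor+1$. There is such an instrument with*

$$\mathbb E[\zeta_iY_{i1}]=\Delta_i\,\mathbb E[\beta_{iq1}],\qquad \mathbb E[\zeta_iX_{i1}]=\Delta_ie_q.$$

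*(c) Under (F2), (O1) and Assumption 3(ii), let prices be serially independent and $T\ge S$. Let $\widehat H_i=\sum_tX_{it}z_t'$, and form $\widehat H_i^Y$ by replacing its $q$th row with $\sum_tY_{it}z_t'$. Then*

$$\mathbb E\det\widehat H_i^Y=\beta_{iq}\,\mathbb E\det\widehat H_i,\qquad \mathbb E\det\widehat H_i>0.$$

**Proof:** See Appendix B, which constructs the instruments.

In the labor model, take $B=[e_q,\ \mathbf 1-e_q]$. The instrument in (b) is then (1), and the instrument in (a) uses a single period:

$$\zeta_{it}=X^{\mathrm{rest}}_{it}\,Q_{12,t}-X_{iqt}\,Q_{22,t}.\tag{4}$$

Each under its own assumptions, the two instruments give

$$\frac{\sum_i\mathbb E[\zeta_{it}Y_{it}]}{\sum_i\mathbb E[\zeta_{it}X_{iqt}]}=\frac{\sum_i\Delta_i\,\mathbb E[\beta_{iqt}]}{\sum_i\Delta_i},\qquad \Delta_i=\frac{\mu_{iq}\,\mu_i^{\mathrm{rest}}\,\mu_{i0}}{\bar\mu_i},$$

where $\mu_i^{\mathrm{rest}}$ sums $\mu_{is}$ over the other tradables. The weights do not involve the covariance of prices. Co-movement therefore cannot make them negative, as it can in MFP's decomposition of 2SLS.

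The timing in (1) matters. Period $t+1$ supplies an estimate of the compensating price change that is unbiased given everything through period $t$. This is why persistent prices and nonlinear outcomes can be handled together.

*Remark 2 (Unobserved sectors).* Instruments (1) and (4) use the other sectors only through their total employment. Their prices need not be observed either. Suppose $p_t=Bs_t+u_t$, where $s_t$ is an observed Gaussian shock independent of $u_t$ and of the past. Shocks $z_t$ and $Q_t$ built from $s_t$ then satisfy the identities in Assumption 3, which are all the proof uses. In the labor model it suffices to observe one shock specific to commodity $q$ and one that moves all tradable prices equally. An exogenous exchange-rate shock plays the second role when the $\sigma_s$ are equal.

*Remark 3 (Output as the treatment).* Let focal output be a regular function of focal employment with positive derivative. Using output in the denominator of (b) gives a convex average of effects per unit of output, with weights multiplied by the marginal product. The same is true in (a) when production is linearized.

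### 3.3 Limits of Identification

An *economy* is a probability distribution over regional response functions. The value of a moment in an economy is its expectation, averaged over regions. Let $T^*$ be the entry of Table 1 for the model at hand.

**Theorem 2.** *Fix one of the four models in Assumption 1 and let $T<T^*$. Take any price law satisfying Assumption 2 and any numbers $b\ne b'$.*

*(i) For every finite list of moments, there are two economies in the model in which all these moments have the same values. Each has finitely many region types. The own effect is identically $b$ in the first and identically $b'$ in the second.*

*(ii) If $P$ has finite support, there are two economies in the model, with own effects identically $b$ and $b'$, in which the cross-regional distribution of $W_i$ is the same at every price path in the support.*

**Proof:** See Appendix B.

The own effect is constant within each of these economies, so the failure is not a matter of choosing weights. Part (i) covers every estimand that is a function of finitely many moments. In part (ii), region types can be redrawn independently in each window, so observing more windows does not help.

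Theorems 1 and 2 together give the following characterization.

**Corollary 1.** *Let prices be i.i.d. Gaussian with any nonsingular covariance matrix. In each of the four models, a contamination-free pair of moments exists if and only if $T\ge T^*$.*

*If instead prices are i.i.d. with full support on a finite product grid with at least three values per price, then under (F1) and (O1) a common own effect is identified from the distribution of $(P,W_i)$ throughout the model if and only if $T\ge d/2$.*

The factor of one half comes from symmetry. A linear combination $\lambda'Hp$ of one period's employment responses equals $\operatorname{tr}(MH)$ for $M=(\lambda p'+p\lambda')/2$, a matrix of rank up to two. Removing contamination requires a determinant of order $d$, and sums of such matrices detect it only once their rank can reach $d$.

*Remark 4 (Scope).* Theorem 2 places no bound on the other sectors' effects or on local shocks. Prior bounds of the kind MFP propose can therefore still be informative. With continuous prices, part (i) does not exclude arguments that use infinitely many moments, such as identification at infinity.

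## 4 Estimation and Inference

Divide the panel into $n$ disjoint windows, and take a pair of moments from Theorem 1. Let $U_k=(U_k^Y,U_k^X)'$ be their averages over the $N$ regions in window $k$. Let $\bar U_k$ and $\Omega_k$ be the mean and variance of $U_k$ given earlier prices. Define

$$\widehat\beta=\frac{\sum_kU_k^Y}{\sum_kU_k^X},\qquad \beta_n=\frac{\sum_k\bar U_k^Y}{\sum_k\bar U_k^X},\qquad \widehat V=\frac{\sum_k(U_k^Y-\widehat\beta U_k^X)^2}{(\sum_kU_k^X)^2}.$$

By Theorem 1, applied conditionally on earlier prices, $\beta_n$ is a convex average of own effects.

**Theorem 3.** *Let $n\to\infty$, with $N$ any function of $n$. Suppose that $\mathbb E|U_k|^4$ is uniformly bounded. Suppose also that*

$$n^{-1}\sum_k\bar U_k\overset p\to\Delta\,(\beta_\infty,1)',\qquad n^{-1}\sum_k\Omega_k\overset p\to\Omega,$$

*with nonrandom limits and $\Delta>0$. Let $a=(1,-\beta_\infty)'$. Then*

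$$\sqrt n(\widehat\beta-\beta_n)\overset d\to N\big(0,\ a'\Omega a/\Delta^2\big),\qquad n\widehat V\ge a'\Omega a/\Delta^2+o_p(1).$$

**Proof:** See Appendix C.

When $a'\Omega a>0$, the usual interval based on $\widehat V$ has at least nominal asymptotic coverage. Only the average weight must stay away from zero, so individual regions may have arbitrarily weak first stages. The rate depends on the number of windows because all regions share the same price draws.

Subtracting predetermined values from $X_{it}$ and $Y_{it}$ leaves the identities in Theorem 1 unchanged. With unit-root prices, the data should be centered at their pre-window values.

## 5 Conclusion

The equilibrium structure that contaminates price-exposure regressions also provides a way to correct them. The law of supply makes the weights positive, and a small number of local factor markets keeps the number of required price shocks small. With one labor market and a linearized first stage, two shocks and two periods suffice under unrestricted potential outcomes. Table 1 shows what is required in more general economies, and that some restriction on either the first stage or the outcome is unavoidable.

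The results concern identification and large-sample validity with a known price law. I have not studied efficiency, the effect of estimating that law, or performance in short panels. Products of price shocks can be noisy, so these questions matter for applications.

# Appendices

## A Labor Model Derivation

**Proof of Proposition 1.** Excess labor demand in (2) falls strictly from $+\infty$ to $-\infty$ as $\ln w$ rises. The equilibrium is therefore unique, and it is smooth by the implicit function theorem. Differentiating gives

$$\mathrm dX_s=\mu_s(\mathrm dp_s-\mathrm d\ln w),\qquad \mathbf 1'\mathrm dX=\mu_0\,\mathrm d\ln w.$$

Solving for the wage gives $\mathrm d\ln w=\mu'\mathrm dp/\bar\mu$, and hence the formula for $H$. Solving for prices gives $\mathrm dp_s=\mathrm dX_s/\mu_s+\mathbf 1'\mathrm dX/\mu_0$, and hence the formula for $H^{-1}$, which is positive definite. A vector field on $\mathbb R^S$ with a symmetric positive definite Jacobian is the gradient of a convex function. Since $\ln w$ is Lipschitz in $p$, employment is also regular. ∎

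## B Other Proofs

### B.1 Proof of Proposition 2

Group $g\in\{1,2\}$ has $H_g=\operatorname{diag}(\mu)-c_g\mu\mu'$, with $c_1\ne c_2$. Fix a sector $s\ne q$ and set

$$\beta_1=b\mathbf 1+ke_s/\mu_s,\qquad \beta_2=b\mathbf 1-ke_s/\mu_s.$$

Let $\bar H$ and $\bar c$ be the averages over the two groups. Since $H_ge_s/\mu_s=e_s-c_g\mu$, the gradient of the mean outcome with respect to prices is

$$b\bar H\mathbf 1-k(c_1-c_2)\mu/2.$$

The vector $\bar H\mathbf 1=(1-\bar c\,\mathbf 1'\mu)\mu$ is also proportional to $\mu$. We can therefore choose $k$ to make the gradient equal to $b^*\bar H\mathbf 1$. Choose the $\eta_{it}$ to match intercepts. Employment is the same in both economies. ∎

### B.2 Proof of Theorem 1

Drop the subscript $i$. Let $\widetilde X_t=B'X_t$ and $\widetilde H=B'HB$. By (F1), $H^{-1}e_q=Ba$ for some $a$. Multiplying by $B'H$ gives $\widetilde Ha=e_1$. Hence

$$HB\operatorname{adj}(\widetilde H)e_1=\Delta e_q.\tag{5}$$

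Let $F_t$ be any variable that is affine in $p_t$, and put $f=B'\nabla F_t$. Assumption 3(i) gives

$$\mathbb E_{t-1}[F_tz_{jt}]=f_j,\qquad \mathbb E_{t-1}[F_t\widetilde X_{kt}Q_{jl,t}]=f_j\widetilde H_{kl}+f_l\widetilde H_{kj}.$$

Because $\widetilde H$ is symmetric, the second identity implies

$$\mathbb E_{t-1}\Big[F_t\cdot\tfrac12\big(\widetilde X_{kt}Q_{jl,t}+\widetilde X_{lt}Q_{jk,t}-\widetilde X_{jt}Q_{kl,t}\big)\Big]=f_j\widetilde H_{kl}.\tag{6}$$

Take $F_t$ to be a component of $\widetilde X_t$. One period then supplies a conditionally unbiased estimate of any entry of $\widetilde H$, or of any product of two entries. These conditional means are constants. Iterating expectations backward from the last period shows that a product of such estimates from distinct periods is unbiased for the product of their targets.

*Part (a).* Each monomial of $f'\operatorname{adj}(\widetilde H)e_1$ has one factor $f_j$ and $d-1$ entries of $\widetilde H$. Split these factors into $\lceil d/2\rceil$ groups of size at most two. Assign the group containing $f_j$ to period 1 and the others to distinct later periods. Replace each group by its estimate and sum over monomials.

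The result has the form $F_1\zeta$, where $\zeta$ does not depend on the choice of $F_1$. By (5),

$$\mathbb E[F_1\zeta]=f'\operatorname{adj}(\widetilde H)e_1=\Delta\,(\nabla F_1)'H^{-1}e_q.$$

Take $F_1=Y_1$, whose gradient is $H\beta$, and then $F_1=X_{s1}$, whose gradient is $He_s$.

*Part (b).* The vector $\operatorname{adj}(\widetilde H)e_1$ has degree $d-1$. The $\lceil(d-1)/2\rceil=\lfloor d/2\rfloor$ periods after the first therefore supply an estimate $\widehat a$ with $\mathbb E_1\widehat a=\operatorname{adj}(\widetilde H)e_1$. Set $\zeta=z_1'\widehat a$. By Assumption 3(ii) and (5),

$$\mathbb E[\zeta Y_1]=\mathbb E[\nabla y_1(X_1)]'HB\operatorname{adj}(\widetilde H)e_1=\Delta\,\mathbb E[\beta_{q1}].$$

The same calculation with $X_{s1}$ in place of $Y_1$ gives the second identity.

For $d=2$, we have $\operatorname{adj}(\widetilde H)e_1=(\widetilde H_{22},-\widetilde H_{21})'$, and the two constructions give (4) and (1).

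*Part (c).* Expand $\det\widehat H$ by linearity in each row. A term in which two rows come from the same period vanishes, because those rows are proportional. Let $\bar H_t=\mathbb E\nabla^2R_t(p_t)$, which is positive definite. Independence and Assumption 3(ii) give

$$\mathbb E\det\widehat H=\sum_{t_1,\dots,t_S\ \text{distinct}}\det\big[e_s'\bar H_{t_s}\big]_{s=1}^S.$$

Write $\bar H_t=\sum_jv_{tj}v_{tj}'$, where $(v_{tj})_j$ is a basis of $\mathbb R^S$. The terms that use a given set of periods $\{t_1,\dots,t_S\}$ sum to

$$\sum_{j_1,\dots,j_S}\det[v_{t_1j_1},\dots,v_{t_Sj_S}]^2.$$

This is the standard formula for a mixed discriminant (Bapat, 1989). It is positive, because linearly independent vectors can be picked successively from the $S$ bases.

Finally, $\det\widehat H^Y-\beta_q\det\widehat H$ is the determinant with $q$th row $\sum_t\eta_tz_t'$. The same expansion shows that it has mean zero, since $\mathbb Ez_t=0$. ∎

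### B.3 Proof of Theorem 2

The proof first reduces both claims to a statement about polynomial moments (Lemmas 1–3). It then verifies that statement in each model (Lemmas 4 and 5).

**Reduction to $S=d$ under (F1).** Complete $B$ to an invertible matrix $\bar B$ by adding columns orthogonal to $e_q$. Use the coordinates $\bar B'x$ and $\bar B^{-1}p$. Since $\bar B'e_q=e_1$, the own effect is the derivative in the first new coordinate.

Restrict attention to first stages with $\bar B'H\bar B=\operatorname{diag}(H_0,I)$, where $H_0$ is any $d\times d$ positive definite matrix. These satisfy $H^{-1}e_q\in V$. Give the last $S-d$ coordinates no shocks and no effect on the outcome, so that they are known functions of $P$. We may thus assume $S=d$, provided moments may depend on additional coordinates of $P$. Every argument below allows this.

**Null families.** A *response* is a function $W=(x,y)$ from price paths to the data space $\mathbb R^D$. A *trigonometric polynomial* is a finite combination of sines and cosines with arbitrary real frequency vectors. Let $\mathcal R$ be the span of these functions and the polynomials of degree at most two.

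Consider the following families of responses with zero own effect. In the table, $H$ is positive definite, $R_t\in\mathcal R$ is strongly convex, $\gamma_q=\gamma_{tq}=0$, and each $\psi_t$ is a trigonometric polynomial that does not involve $x_q$.

| Family | $x_t$ | $y_t$ | Meaning of $T<T^*$ |
|---|---|---|---|
| $\mathcal N_1$ | $Hp_t+\varepsilon_t$ | $\gamma'x_t+\eta_t$ | $2T<d$ |
| $\mathcal N_2$ | $Hp_t+\varepsilon_t$ | $\psi_t(x_t)$ | $2T\le d$ |
| $\mathcal N_3$ | $\nabla R_t(p_t)$ | $\gamma'x_t+\eta_t$ | $T<S$ |
| $\mathcal N_4$ | $\nabla R_t(p_t)$ | $\gamma_t'x_t+\eta_t$ | any $T$ |

For each family $\mathcal N$, define

$$\mathcal N^b=\{(x,\ y+bx_q):(x,y)\in\mathcal N\}.$$

Its members belong to the corresponding model and have own effect $b$. All these responses grow at most linearly in $P$. Each $\mathcal N$ is closed under $(x,y)\mapsto(ax,cy)$ for $a,c>0$. Each $\mathcal N^b$ is closed under adding constant vectors.

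A *polynomial moment* is a polynomial in $W$ whose coefficients are functions of $P$ with polynomial growth. Call $\mathcal N$ *blind* if every polynomial moment with mean zero throughout $\mathcal N$ also has mean zero throughout $\mathcal N^b$, for every $b$.

**Lemma 1.** *Let $\rho(u)=(1+|u|)^{-\ell}$ with $\ell>D$. There is a probability density $\kappa$ on $\mathbb R^D$ with compactly supported Fourier transform, and a constant $C$, such that $\kappa\ge\rho/C$ and $|\partial^\alpha\kappa|\le C^{1+|\alpha|}\rho$ for all $\alpha$.*

*Proof.* Take $\kappa\propto\chi*\rho$, where $\chi\ge0$ is a nonzero Schwartz function with compactly supported transform. We have

$$(1+|v|)^{-\ell}\le\rho(u-v)/\rho(u)\le(1+|v|)^{\ell}.$$

So $\kappa$ is comparable to $\rho$. Moreover, convolution with a fixed Schwartz function preserves domination by $\rho$, up to a fixed factor. Let $\chi_0$ be a Schwartz function whose transform equals one on the support of $\widehat\kappa$. Then $\partial_j\partial^\alpha\kappa=(\partial_j\chi_0)*\partial^\alpha\kappa$, and the bound follows by induction. ∎

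Write $\kappa_\tau(u)=\tau^{-D}\kappa(u/\tau)$.

**Lemma 2.** *If $\mathcal N$ is blind, Theorem 2(i) holds. If the moments are continuous in $W$, any prescribed finite sets of responses in $\mathcal N^b$ and $\mathcal N^{b'}$ can be given positive mass.*

*Proof.* Let $\Psi(W)$ be the vector of means of the listed moments. Call $W$ *good* if zero is a Lebesgue point of $u\mapsto\Psi(W+u)$. For each $W$, almost every translate $W+u$ is good. If the moments are continuous in $W$, every response is good.

Let $\mathcal K$ and $\mathcal K'$ be the convex hulls of $\Psi$ over the good responses in $\mathcal N^b$ and $\mathcal N^{b'}$. It suffices to show that their relative interiors meet. Indeed, a point in the relative interior of a convex hull can be written as a finite mixture that gives positive mass to any prescribed finite set of generating points.

Suppose the relative interiors are disjoint. Then a hyperplane separates the two sets without containing both (Rockafellar, 1970, Theorem 11.3). So some affine combination $h$ of the moments has a mean that is nonnegative at the good members of $\mathcal N^b$ and nonpositive at the good members of $\mathcal N^{b'}$. Its mean is nonzero at some good $W^*$ in one of these families.

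Take $\ell$ larger than $D$ plus the growth exponent of $h$. Convolve $h$ with $\kappa_\tau$ in its data argument, and let $F(W)$ be the mean of the result $h_\tau$. Then $F\ge0$ on all of $\mathcal N^b$ and $F\le0$ on all of $\mathcal N^{b'}$. Since $W^*$ is good, $F(W^*)\ne0$ for small $\tau$. Fix such a $\tau$.

By Lemma 1, there are constants $C$ and $m$ with

$$|\partial^\alpha h_\tau(P,u)|\le C^{1+|\alpha|}(1+|P|+|u|)^m\quad\text{for all }\alpha.$$

Hence the Taylor series of $h_\tau$ at $u=0$ converges to it everywhere. Linear growth of responses and Assumption 2 allow term-by-term expectation. We obtain $F=\sum_{r,j}F_{rj}$, where $F_{rj}$ is the mean of a polynomial moment that is homogeneous of degree $r$ in $W$ and of degree $j$ in $y$.

If all $F_{rj}$ vanished on $\mathcal N$, blindness would give $F(W^*)=0$. So let $r$ be the smallest degree for which some $F_{rj}$ does not vanish on $\mathcal N$, and let $j$ be the largest such index for this $r$. By blindness, terms with smaller $r$, or with the same $r$ and larger $j$, vanish on $\mathcal N^b$ and $\mathcal N^{b'}$. For $(x,y)\in\mathcal N$ it follows that

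$$F_{rj}(x,y)=\lim_{c\to\infty}\ \lim_{a\downarrow0}\ a^{-r}c^{-j}F\big(ax,\ a(cy+bx_q)\big)\ge0.$$

The same formula with $b'$ gives $F_{rj}(x,y)\le0$. Thus $F_{rj}$ vanishes on $\mathcal N$, a contradiction. ∎

**Lemma 3.** *If $\mathcal N$ is blind, Theorem 2(ii) holds.*

*Proof.* Let $P^1,\dots,P^J$ be the support of $P$. Let $\mathcal O$ be the Noetherian ring of real convergent power series in $\theta\in\mathbb R^D$, and $\mathfrak m$ the ideal of series that vanish at zero. To each response attach the vector

$$v_W=\big(e^{\theta'W(P^j)}\big)_{j\le J}\in\mathcal O^J.$$

Let $\mathcal M$ be the module generated by the $v_W$ with $W\in\mathcal N^b\cup\mathcal N^{b'}$. Finitely many of these vectors generate it. The Artin–Rees lemma (Atiyah and Macdonald, 1969, Corollary 10.10) provides an $r$ such that

$$\mathcal M\cap\mathfrak m^r\mathcal O^J\subseteq\mathfrak m\mathcal M.$$

Apply Lemma 2 to the moments $1\{P=P^j\}W^\alpha$ with $|\alpha|<r$, giving positive mass to the generators. This yields responses $W_k$ and nonzero weights $c_k$. The weights on $\mathcal N^b$ are positive and sum to $1$, and those on $\mathcal N^{b'}$ are negative and sum to $-1$. Equality of the moments says that $\sum_kc_kv_{W_k}\in\mathfrak m^r\mathcal O^J$. Hence there are $a_k\in\mathfrak m$ with

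$$\sum_k\big(c_k-a_k(\theta)\big)\,e^{\theta'W_k(P^j)}=0\quad\text{for all }j.\tag{7}$$

This identity holds in a complex neighborhood of zero.

Define $\nu_k=c_k\kappa_\tau-a_k(-\partial)\kappa_\tau$, now with $\tau$ large. The series $a_k$ has no constant term and a positive radius of convergence. By Lemma 1, the second term therefore converges and is bounded in absolute value by $O(1/\tau)\kappa_\tau$. So $\nu_k$ has the sign of $c_k$ everywhere.

For large $\tau$, the support of $\widehat\kappa_\tau$ lies in the neighborhood where (7) holds, and

$$\int e^{\mathrm i\theta'u}\nu_k(u)\,\mathrm du=\big(c_k-a_k(\mathrm i\theta)\big)\widehat\kappa_\tau(\theta).$$

In particular $\int\nu_k=c_k$. By (7) and uniqueness of Fourier transforms,

$$\sum_k\nu_k\big(u-W_k(P^j)\big)=0\quad\text{for all }u\text{ and }j.$$

Assign density $|\nu_k(u)|$ to the response $W_k+u$, in the first economy if $c_k>0$ and in the second otherwise. The last display says that the two economies have the same data distribution at every $P^j$. ∎

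The next lemma collects two algebraic facts. The first is the classical apolarity argument (see Reznick, 1992).

**Lemma 4.** *(a) Let $\mathcal A$ be a subset of a Euclidean space. If $F$ lies in the complex span of $\{\langle a,\cdot\rangle^r:a\in\mathcal A\}$ and vanishes on $\mathcal A$, then $F=0$.*

*(b) Let $M$ be symmetric and let $(\xi_t)$ be vectors. Suppose some $v\ne0$ satisfies $Mv=0$ and $v'\xi_t=0$ for all $t$. Then $M$ is a limit of invertible symmetric matrices $H$ with $(H^{-1}\xi_t)_q=0$ for all $t$.*

*Proof.* (a) If $F=\sum_kc_k\langle a_k,\cdot\rangle^r$, then $\|\sum_kc_ka_k^{\otimes r}\|^2=\sum_k\bar c_kF(a_k)=0$.

(b) Take $|v|=1$, and let $O$ be a symmetric orthogonal matrix with $Ov=e_q$. A reflection or the identity will do. For small $\epsilon\ne0$, the matrix $H=M+\epsilon O$ is invertible and $Hv=\epsilon e_q$. Hence $e_q'H^{-1}\xi_t=v'\xi_t/\epsilon=0$. ∎

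**Lemma 5.** *Each of $\mathcal N_1,\dots,\mathcal N_4$ is blind when $T<T^*$.*

*Proof.* Let $g$ be a polynomial moment with mean zero on the family.

**Family $\mathcal N_1$, with $2T<d$.** Translates of $g$ also have mean zero on $\mathcal N_1$, so it suffices to treat responses with zero intercepts. By scaling, we may take $g$ homogeneous of degree $r$. For symmetric $H$ and $\pi\in\mathbb R^d$, define

$$F(H,\pi)=\mathbb E\,g\big(P,(Hp_t,\pi'p_t)_{t\le T}\big).$$

When $\gamma_q=0$, the polynomial $F(H,H\gamma)$ vanishes for positive definite $H$, and hence for all symmetric $H$.

Every form of degree $r$ is a combination of $r$th powers of linear forms $\sum_t(\lambda_t'x_t+c_ty_t)$. So $F$ lies in the span of the functions $\{\operatorname{tr}(MH)+\xi'\pi\}^r$, where

$$M=\tfrac12\sum_t(\lambda_tp_t'+p_t\lambda_t'),\qquad \xi=\sum_tc_tp_t.$$

Taking expectations does not leave this span, because it is finite-dimensional.

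Fix such a pair $(M,\xi)$. Since $2T<d$, some $v\ne0$ is orthogonal to all the $\lambda_t$ and $p_t$. By Lemma 4(b), $(M,\xi)$ is a limit of points $(H,H\gamma)$ with $\gamma_q=0$. Thus $F(M,\xi)=0$. Lemma 4(a) gives $F\equiv0$, so $g$ has mean zero for every effect vector.

**Family $\mathcal N_2$, with $2T\le d$.** Scaling each $\psi_t$ separately, we may assume

$$g=f(P,x)\prod_{t\in I}y_t^{j_t},\qquad j_t\ge1,$$

for some set of periods $I$. If $I$ is empty there is nothing to prove. Otherwise it suffices to show that $\mathbb E[f\mid p_I]=0$ for every first stage, where $p_I=(p_t)_{t\in I}$. This is enough because the outcomes in those periods are functions of $p_I$ under every alternative.

The mean of $g$ is a polynomial in the coefficients of the $\psi_t$, so it also vanishes for complex coefficients. Take $\psi_t(x)=\exp(\mathrm i\gamma_t'x/j_t)$ with $\gamma_{tq}=0$. This gives

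$$\mathbb E\Big[f\big(P,(Hp_t+\varepsilon_t)_t\big)\exp\Big(\mathrm i\sum_{t\in I}\gamma_t'Hp_t\Big)\Big]=0.\tag{8}$$

The left side is entire in $H$ by Assumption 2, so (8) holds for all symmetric $H$.

Fix $\varepsilon_t$ for $t\notin I$. Expand $f=\sum_\alpha f_\alpha\,x_I^\alpha$, where $f_\alpha$ depends on $P$ and on $x_t$ for $t\notin I$. Define

$$F_\alpha(H,\xi)=\mathbb E\Big[f_\alpha\big(P,(Hp_t+\varepsilon_t)_{t\notin I}\big)\exp\Big(\mathrm i\sum_{t\in I}\xi_t'p_t\Big)\Big].$$

If $F_\alpha\equiv0$, then $\mathbb E[f_\alpha\mid p_I]=0$, and that term drops out of (8). Suppose some $F_\alpha\not\equiv0$, and choose such an $\alpha$ of maximal degree. The coefficient of $\varepsilon_I^\alpha$ in (8) shows that $F_\alpha(H,\xi)=0$ whenever $\xi_t=H\gamma_t$ with $\gamma_{tq}=0$ for all $t\in I$.

Fix $\xi$. The set of such $H$ is closed under positive scaling, so each homogeneous part of $F_\alpha(\cdot,\xi)$ vanishes on it. The part of degree $r$ lies in the span of the functions $\operatorname{tr}(MH)^r$, where

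$$M=\tfrac12\sum_{t\notin I}(\lambda_tp_t'+p_t\lambda_t').$$

For each such $M$, the vectors $\lambda_t,p_t$ for $t\notin I$ and $\xi_t$ for $t\in I$ number $2T-|I|<d$. Some $v\ne0$ is therefore orthogonal to all of them. By Lemma 4(b), each homogeneous part vanishes at $M$, and by Lemma 4(a) it is zero. Since $\xi$ was arbitrary, $F_\alpha\equiv0$, a contradiction. Hence $\mathbb E[f\mid p_I]=0$.

**Family $\mathcal N_3$, with $T<S$.** By translating $g$, it suffices to treat $\eta_t=0$. Then $W_t=G_\beta\nabla R_t(p_t)$, where $G_\beta v=(v,\beta'v)$.

For any $R_t\in\mathcal R$, the function $R_t+c|p|^2$ is strongly convex for large $c$, and the mean of $g$ is a polynomial in $c$. So when $\beta_q=0$, the mean vanishes for all $R_t\in\mathcal R$, convex or not. Scaling each $R_t$ separately, we may take $g$ homogeneous of degree $r_t$ in $W_t$. Let $\widetilde g$ be the associated multilinear form, symmetric in its $r_t$ arguments for period $t$.

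Fix any $\beta$. By polarization and complexification, the mean of $g$ vanishes for all trigonometric polynomials $R_t$ if and only if

$$\mathbb E\Big[\widetilde g\big(P;(G_\beta\xi_{tj})_{t,j}\big)\exp\Big(\mathrm i\sum_t\sum_{j\le r_t}\xi_{tj}'p_t\Big)\Big]=0\quad\text{for all real }\xi_{tj}.\tag{9}$$

In that case it vanishes on all of $\mathcal R$. To see this, replace each $p_s$ in the polynomial part of $R_t$ by $\sin(\epsilon p_s)/\epsilon$, let $\epsilon\to0$, and use dominated convergence.

I claim that (9) is equivalent to

$$\mathbb E\Big[g\big(P;G_\beta v_1,\dots,G_\beta v_T\big)\exp\Big(\mathrm i\sum_t\omega_t'p_t\Big)\Big]=0\tag{10}$$

for all $v_t$ and $\omega_t$ such that $\omega_t=0$ when $r_t=0$, and $\omega_t=v_t$ when $r_t=1$.

To derive (10) from (9), set $\xi_{t1}=v_t$ when $r_t=1$. When $r_t\ge2$, set $\xi_{tj}=\omega_t/r_t+kc_{tj}v_t$, with nonzero constants $c_{tj}$ that sum to zero over $j$. The exponential does not depend on $k$. So (9) is a polynomial in $k$, and its top coefficient is a nonzero multiple of the left side of (10).

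Conversely, hold $\omega$ fixed in (10) and polarize in each $v_t$ with $r_t\ge2$. Setting $\omega_t=\sum_j\xi_{tj}$ then gives (9).

Now (10) holds whenever $\beta_q=0$, and it depends on $\beta$ only through the $T$ numbers $\beta'v_t$. If $v_1,\dots,v_T,e_q$ are linearly independent, there is a $\gamma$ with $\gamma_q=0$ and $\gamma'v_t=\beta'v_t$ for all $t$. Because $T<S$, such $(v_t)$ are dense. By continuity, (10) holds for every $\beta$, and therefore so does (9).

**Family $\mathcal N_4$.** Responses can here be chosen separately in each period. Fix them in all periods but one, and absorb them into the coefficients of $g$. Since $1<S$, the preceding case with one period shows that the remaining period can be switched from own effect $0$ to own effect $b$ while the mean stays zero. Switch the periods one at a time. ∎

Lemmas 2, 3 and 5 prove Theorem 2. ∎

## C Asymptotics

**Proof of Theorem 3.** The vectors $U_k-\bar U_k$ form a martingale difference array with bounded fourth moments, so Lyapunov's condition holds. Their average conditional variance converges to the constant $\Omega$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives

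$$n^{-1/2}\sum_k(U_k-\bar U_k)\overset d\to N(0,\Omega).$$

By the definition of $\beta_n$,

$$\widehat\beta-\beta_n=\frac{(1,-\beta_n)\sum_k(U_k-\bar U_k)}{\sum_kU_k^X}.$$

Since $\beta_n\overset p\to\beta_\infty$ and $n^{-1}\sum_kU_k^X\overset p\to\Delta$, the first claim follows.

The matrices $U_kU_k'-\Omega_k-\bar U_k\bar U_k'$ are martingale differences with bounded variances. Hence

$$n^{-1}\sum_kU_kU_k'=\Omega+n^{-1}\sum_k\bar U_k\bar U_k'+o_p(1).$$

The middle term is positive semidefinite, and $(1,-\widehat\beta)'\overset p\to a$. This proves the second claim. ∎
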